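\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{parskip}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Regret Analysis for Maximum Value Bandits under\\
Max Value-Index Feedback, with a Corrected Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the bandit problem in which an agent plays $k$ of $n$ binary-valued arms and sees only the largest outcome and the arm that produced it. The main theorem of Wang, Chen and Vojnovi\'c (2023) asserts $O((nk/\Delta)\log T)$ regret when the ordering of the values is unknown. That theorem is false for the algorithm it names: on a three-arm instance with an exact oracle, the regret is $\Omega(T^{0.84})$. We correct the algorithm and prove the asserted bound, with explicit constants and fewer terms, by a short argument whose only concentration tool is Hoeffding's inequality. The proof keeps one counter for each arm and reward level, and integrates over levels. If some arm is deterministic, we recover the asserted bound except for the choice of gap inside one logarithm.
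\end{abstract}

\section{Introduction}

We study the $k$-{\sc max} bandit with max value-index feedback, introduced by \citet{WCV}. Arm $i$ yields an unknown value $v_i$ with an unknown probability $p_i$, and yields zero otherwise. The agent plays $k$ arms per round, collects the largest outcome, and is told which arm won. The main result of that paper, its Theorem~3.5, states that a variant of the combinatorial upper confidence bound (CUCB) algorithm has regret
\begin{equation}\label{eq:target}
\begin{split}
R(T)\le{}& c_1\sum_{i=1}^n\Big(\frac{k}{\Delta^i_{\min}}+\log\Big(\frac{k}{\Delta^i_{\min}}+1\Big)\Big)\log T\\
&+c_2\sum_{i=1}^n\Big(\Big(\log\Big(\frac{k}{\Delta^i_{\min}}+1\Big)+1\Big)\Delta_{\max}+1\Big)
\end{split}
\end{equation}
without knowing how the values are ordered. The gaps are defined in Section~\ref{sec:form}.

The difficulty lies with an arm that has never won. Its outcomes may have been zero, or they may have been hidden by larger ones. The original algorithm records a zero for every such play. This can suppress an optimal arm for a long time, and we show that it causes polynomial regret. So the theorem cannot be proved as printed, and our proof is for a corrected algorithm.

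The correction also makes the analysis short. A lost round with reward $y$ is evidence about an arm only at levels above $y$. We therefore count evidence separately at each level $x\in(0,1]$. The weight with which an estimation error at level $x$ enters the expected reward is the probability that the counter for that level advances. The cost at each level is then bounded by a deterministic series, whether or not the arm has ever won.

\subsection{Related work}

The closest work is \citet{WCV}. Our references are to the version of May 2023, and we make no claim about changes in the later conference version. Its analysis doubles the set of arms and replaces each arm that has not won by an equivalent arm. It then bounds three error terms over two stages, using four good events, together with the triggering probability groups and the regret theorem of \citet{WC}.

Several of our ingredients are known. \citet{Chen16} pass stochastically dominating distributions to the oracle, under semi-bandit feedback. \citet{WC} introduced smoothness weighted by triggering probabilities, and the ``reverse amortization'' by which we discard small confidence widths. \citet{Liu} avoid triggering probability groups by exchanging a triggering probability for its indicator inside an expectation, and we do the same. Their framework assumes unbiased observations of triggered arms, so it does not by itself deal with an arm that has never won.

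Counters indexed by an arm and a level are used by \citet{AGNZ} for censored feedback, and by \citet{CWHC} for a discretization of the continuous $k$-{\sc max} problem. Here we need no grid and no union bound over levels. Finally, \citet{CS} proved that greedy selection maximizes the expected maximum of binary variables. Lemma~\ref{lem:greedy} extends their result to optimistic inputs. Table~\ref{tab:known} compares the regret bounds.

\begin{table}[t]
\centering
\caption{Regret for the maximum value reward; $\Delta$ is the smallest positive gap.}
\label{tab:known}
\begin{tabular}{l|ccc}
\hline
 & Feedback & Outcomes & Regret\\
\hline
\citet{Chen16} & semi-bandit & general & $O(\frac{nk}{\Delta}\log T)$\\
\citet{CWHC} & value-index & continuous & $\tilde O(T^{3/4})$\\
\citet{WCV}, Algorithm 2 & value-index & binary & can be $\Omega(T^{0.84})$ (Theorem~\ref{thm:lower})\\
Algorithm~\ref{alg:main} below & value-index & binary & $O(\frac{nk}{\Delta}\log T)$\\
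\hline
\end{tabular}
\end{table}

\subsection{Summary of contributions}

$\bullet$ We prove a regret bound for a corrected algorithm (Theorem~\ref{thm:main}). When all $p_i<1$, it implies \eqref{eq:target} with $c_1=48$ and $c_2=\pi^2/3$. The proof has one concentration event and one error term, and it imports no regret theorem. Proposition~\ref{prop:det} treats the case where some $p_i=1$.

$\bullet$ We show that the correction needs no stronger oracle. Although its optimistic distributions need not be binary, greedy selection suffices to compete with the exact optimum.

$\bullet$ We show that a correction is necessary. The original algorithm violates both \eqref{eq:target} and the accompanying $\tilde O(\sqrt T)$ bound, even if the constants may depend on the instance.

\noindent{\bf Organization of the paper.} Section~\ref{sec:form} fixes the model. Section~\ref{sec:algo} gives the algorithm and its guarantees, Section~\ref{sec:lower} gives the counterexample, and Section~\ref{sec:conc} concludes. Complete proofs are in the Appendix. The main theorem needs only Sections~\ref{pf:smooth}--\ref{pf:main}.

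\section{Problem formulation}\label{sec:form}

Each arm $i\in[n]$ has unknown parameters $p_i,v_i\in(0,1]$. Its outcome $X_i$ equals $v_i$ with probability $p_i$ and zero otherwise, independently across arms and rounds. An action is a set of $k$ arms. In round $t$ the agent plays an action $S_t$ and observes the reward $Y_t$, the largest outcome in $S_t$. If $Y_t>0$, it also observes the \emph{winner}, the arm attaining $Y_t$, with ties going to the smaller index. A round with $Y_t=0$ has no winner.

We describe a distribution on $[0,1]$ by its tail function on $(0,1]$. The true tails are
\[
G_i(x)=\Pr[X_i\ge x]=p_i\one\{x\le v_i\}.
\]
For independent arms with any tails $H=(H_1,\dots,H_n)$, the expected reward of $S$ is
\begin{equation}\label{eq:reward}
r_S(H)=\int_0^1\Big(1-\prod_{i\in S}(1-H_i(x))\Big)\,dx .
\end{equation}
Let $\OPT(H)=\max_S r_S(H)$. As in Section~2 of \citet{WCV}, an $(\alpha,\beta)$-approximation oracle receives finitely supported distributions $H$. With probability at least $\beta$, its output $S$ satisfies $r_S(H)\ge\alpha\OPT(H)$. The regret is
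\[
R(T)=T\alpha\beta\,\OPT(G)-\E\sum_{t=1}^T r_{S_t}(G).
\]

Let $\Delta_S=\max\{\alpha\OPT(G)-r_S(G),0\}$ and $\Delta_{\max}=\max_S\Delta_S$, and put
\[
\Delta_i=\min\{\Delta_S : i\in S,\ \Delta_S>0\},\qquad \min\emptyset=\infty .
\]
The gap $\Delta^i_{\min}$ in \eqref{eq:target} is the same minimum, restricted to actions in which $i$ wins with positive probability. Thus $\Delta_i=\Delta^i_{\min}$ unless some arm has $p_j=1$. Logarithms are natural.

\section{Algorithm and regret bounds for binary distributions}\label{sec:algo}

We first record the property of the reward function that we need, and then build the algorithm around it. Inequalities between tails are pointwise.

\subsection{Properties of reward functions}

\paragraph{Monotonicity and smoothness} For $i\in S$, let
\[
q_i^S(x)=\prod_{j\in S\setminus\{i\}}(1-G_j(x))
\]
be the probability that all other arms of $S$ have outcomes below $x$.

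\begin{lemma}\label{lem:smooth}
If the tails $\bar G$ satisfy $\bar G\ge G$, then for every action $S$,
\[
0\le r_S(\bar G)-r_S(G)\le\sum_{i\in S}\int_0^1 q_i^S(x)\big(\bar G_i(x)-G_i(x)\big)\,dx .
\]
\end{lemma}

This follows by telescoping the product in \eqref{eq:reward}, which involves no ordering of values.

\subsection{Algorithm for unknown ordering of values}

Call a round a \emph{trial} of arm $i$ if $i$ is played and the outcome $v_i$ would win against the outcomes of the other played arms. At the start of round $t$, define:
\begin{itemize}
\item $T_{i,t}$, the number of earlier trials of $i$;
\item $\hat p_{i,t}$, the fraction of these trials that $i$ won (zero if there were none);
\item $N_{i,t}(x)$, for $x\in(0,1]$, the number of earlier rounds in which $i$ was played and all other played arms had outcomes below $x$.
\end{itemize}
If $x\le v_i$, then every round counted by $N_{i,t}(x)$ is a trial. Hence
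\begin{equation}\label{eq:counts}
N_{i,t}(x)\le T_{i,t}\qquad\text{for }x\le v_i .
\end{equation}

Call an arm \emph{seen} once it has won, and \emph{unseen} before that. All the counters are defined in both cases, and the agent can compute the ones it needs. For an unseen arm, $N_{i,t}(x)$ is the number of its earlier plays with reward below $x$. For a seen arm, $v_i$ is known. Its trials are then all its earlier plays, including those before its first win, except those won by another arm with an outcome that beats $v_i$.

Algorithm~\ref{alg:main} uses the usual radius $\rho_t(m)=\sqrt{3\log t/(2m)}$, with $\rho_t(0)=\infty$. Each $\bar G_{i,t}$ is a nonincreasing, left-continuous step function. It is the tail of a distribution supported on $0$, $1$ and the at most $n$ positive rewards observed so far.

\begin{algorithm}[t]
\caption{CUCB with level counters}\label{alg:main}
\begin{algorithmic}[1]
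\For{$t=1,2,\dots$}
\State For unseen $i$: $\bar G_{i,t}(x)\gets\min\{1,\rho_t(N_{i,t}(x))\}$
\State For seen $i$: $\bar G_{i,t}(x)\gets\min\{1,\hat p_{i,t}+\rho_t(T_{i,t})\}\,\one\{x\le v_i\}$
\State Play $S_t\gets\mathrm{Oracle}(\bar G_t)$ and record the action, the reward and the winner
\EndFor
\end{algorithmic}
\end{algorithm}

By \eqref{eq:counts}, a single confidence interval per arm controls all levels, for seen and unseen arms alike.

\begin{lemma}\label{lem:conf}
Let $\mathcal N_t$ be the event that $|\hat p_{i,t}-p_i|\le\rho_t(T_{i,t})$ for all $i$. Then $\Pr[\neg\mathcal N_t]\le 2n/t^2$. On $\mathcal N_t$, for all $i$ and $x$,
\[
0\le\bar G_{i,t}(x)-G_i(x)\le\min\{1,2\rho_t(N_{i,t}(x))\}.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
For every binary instance, every $(\alpha,\beta)$-approximation oracle and every $T\ge1$, Algorithm~\ref{alg:main} satisfies
\[
R(T)\le\sum_{i=1}^n\frac{48k\log T}{\Delta_i}+2n+\frac{\pi^2}{3}n\Delta_{\max}.
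\]
The bound also holds with the sum replaced by $14\sqrt{nkT\log T}$.
\end{theorem}

When all $p_j<1$, this is \eqref{eq:target} with both terms $\log(k/\Delta^i_{\min}+1)$ removed.

\paragraph{Proof sketch} The two lemmas bound the gap of $S_t$ by the confidence widths of its arms, integrated against $q_i^{S_t}(x)\,dx$. Widths below $\Delta_i/(2k)$ account for at most half of the gap, so they can be dropped at the price of a factor two. Since $q_i^{S_t}(x)$ is the probability that $N_{i,t}(x)$ advances, each remaining width is paid at most once per arm and level, in expectation. Appendix~\ref{pf:main} has the details.

\subsection{Greedy selection and deterministic arms}

Binary distributions can be optimized exactly in polynomial time, but our optimistic distributions may have more atoms. This causes no loss. The greedy rule starts from $A=\emptyset$ and, $k$ times, adds an arm $a\notin A$ maximizing $r_{A\cup\{a\}}(\bar G)$.

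\begin{lemma}\label{lem:greedy}
If $\bar G\ge G$, the greedy action $S$ satisfies $r_S(\bar G)\ge\OPT(G)$. Consequently, with the greedy rule in place of the oracle, Theorem~\ref{thm:main} holds for all $\alpha,\beta\in(0,1]$.
\end{lemma}

If some $p_j=1$, an arm can belong to an action in which it never wins, and $\Delta^i_{\min}$ can exceed $\Delta_i$. A smaller radius for unseen arms restores $\Delta^i_{\min}$ in the leading term.

\begin{proposition}\label{prop:det}
In line 2 of Algorithm~\ref{alg:main}, replace $\rho_t(m)$ by $2\log t/m$, read as $\infty$ at $m=0$. Then on every binary instance,
\[
R(T)\le\sum_{i=1}^n\Big(\frac{48k}{\Delta^i_{\min}}+8\log\Big(\frac{2k}{\Delta_i}+1\Big)\Big)\log T+4n+\frac{\pi^2}{2}n\Delta_{\max}.
\]
\end{proposition}

With deterministic arms, this falls short of \eqref{eq:target} only in having $\Delta_i$ rather than $\Delta^i_{\min}$ inside the logarithm.

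\section{Regret lower bound for the original algorithm}\label{sec:lower}

Algorithm~2 of \citet{WCV} works as follows. For each arm it stores a value $\hat v_i$, initially $1$, and a list of $C_i$ binary samples with mean $\hat\mu_i$. It gives the oracle binary arms with values $\hat v_i$ and probabilities $\bar p_i=\min\{1,\hat\mu_i+\rho_t(C_i)\}$. When an arm wins for the first time, its list is emptied and $\hat v_i$ is set to $v_i$. Then, in every round, each played arm with $\hat v_i\ge Y_t$ records a sample, which is $1$ if $\hat v_i=Y_t$ and $0$ otherwise. The pseudocode does not single out rounds with $Y_t=0$. In these no value is revealed, and we let every played arm record $0$, its true outcome.

\begin{theorem}\label{thm:lower}
Let $0<\varepsilon\le1/20$, $n=3$, $k=2$ and
\[
p_1=p_2=1-\varepsilon,\qquad p_3=1-\varepsilon/2,\qquad v_i=1-i\varepsilon^2/8 .
\]
With any exact oracle ($\alpha=\beta=1$), the algorithm just described satisfies
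\[
R(T)\ge\frac{\varepsilon^2}{32}\,T^{\,1-3\varepsilon\log(2/\varepsilon)}
\]
for all sufficiently large $T$.
\end{theorem}

The exponent exceeds $0.84$ at $\varepsilon=0.01$ and tends to $1$ as $\varepsilon\to0$. The instance has distinct values, and all its parameters lie strictly between $0$ and $1$.

The step that fails in the original proof is the assertion that $p_iv_i$ lies in the confidence interval of an unseen arm. In this instance arm~3 belongs to the optimal action, but its partner hides it with probability $1-\varepsilon$. Most of the zeros recorded for it are therefore not its outcomes.

\section{Conclusion}\label{sec:conc}

For binary arms, max value-index feedback allows the same order of regret as the known semi-bandit bound, provided that a loss counts against an unseen arm only at levels above the observed reward. With this rule, the analysis reduces to summing confidence widths along a counter. It would be interesting to know whether a similar argument gives bounds for general distributions that do not depend on their support sizes.

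\begin{thebibliography}{9}

\bibitem[Agarwal et~al.(2023)]{AGNZ}
A.~Agarwal, R.~Ghuge, V.~Nagarajan and Z.~Zhuo.
Semi-bandit learning for monotone stochastic optimization.
arXiv:2312.15427.

\bibitem[Chade and Smith(2006)]{CS}
H.~Chade and L.~Smith.
Simultaneous search.
\emph{Econometrica}, 74(5):1293--1307, 2006.

\bibitem[Chen et~al.(2016)]{Chen16}
W.~Chen, W.~Hu, F.~Li, J.~Li, Y.~Liu and P.~Lu.
Combinatorial multi-armed bandit with general reward functions.
\emph{NIPS}, 2016. arXiv:1610.06603.

\bibitem[Chen et~al.(2026)]{CWHC}
Y.~Chen, S.~Wang, L.~Huang and W.~Chen.
On the sublinear regret of continuous $K$-Max bandits.
\emph{UAI}, 2026. arXiv:2502.13467.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Liu et~al.(2023)]{Liu}
X.~Liu, J.~Zuo, S.~Wang, J.~C.~S.~Lui, M.~Hajiesmaili, A.~Wierman and W.~Chen.
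Contextual combinatorial bandits with probabilistically triggered arms.
\emph{ICML}, 2023. arXiv:2303.17110.

\bibitem[Wang and Chen(2017)]{WC}
Q.~Wang and W.~Chen.
Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications.
\emph{NIPS}, 2017. arXiv:1703.01610.

\bibitem[Wang et~al.(2023)]{WCV}
Y.~Wang, W.~Chen and M.~Vojnovi\'c.
Combinatorial bandits for maximum value reward function under max value-index feedback.
arXiv:2305.16074, May 2023. A conference version appeared at \emph{ICLR} 2024.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{pf:smooth}

At each level $x$,
\[
\prod_{j\in S}(1-G_j)-\prod_{j\in S}(1-\bar G_j)
=\sum_{i\in S}(\bar G_i-G_i)\prod_{j\in S,\,j<i}(1-\bar G_j)\prod_{j\in S,\,j>i}(1-G_j).
\]
Since $0\le1-\bar G_j\le1-G_j$, the $i$th term lies between $0$ and $(\bar G_i-G_i)q_i^S$. Integrate over $x$ and use \eqref{eq:reward}. \qed

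\subsection{Proof of Lemma~\ref{lem:conf}}\label{pf:conf}

Whether a round is a trial of $i$ is determined by the action and the outcomes of the other arms. The current outcome of $i$ is independent of these and of the past, and $i$ wins a trial exactly when that outcome is $v_i$. So the results of successive trials are independent Bernoulli($p_i$) variables. (Extend the sequence by fresh copies if it is finite.)

By the inequality of \citet{Hoeffding}, the mean of the first $m$ results differs from $p_i$ by more than $\rho_t(m)$ with probability at most $2e^{-2m\rho_t(m)^2}=2t^{-3}$. A union bound over $i$ and $1\le m<t$ gives $\Pr[\neg\mathcal N_t]\le2n/t^2$.

Now assume $\mathcal N_t$. The difference $\bar G_{i,t}(x)-G_i(x)$ is always at most $1$.

Suppose $i$ is seen. For $x>v_i$ the difference is zero. For $x\le v_i$ it lies in $[0,2\rho_t(T_{i,t})]$, and $\rho_t(T_{i,t})\le\rho_t(N_{i,t}(x))$ by \eqref{eq:counts}.

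Suppose $i$ is unseen. The upper bound holds because $G_i\ge0$, and the lower bound is trivial for $x>v_i$. For $x\le v_i$, we use $\hat p_{i,t}=0$ and \eqref{eq:counts} to get
\[
G_i(x)=p_i\le\rho_t(T_{i,t})\le\rho_t(N_{i,t}(x)).
\]
Hence $G_i(x)\le\bar G_{i,t}(x)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Let $\mathcal O_t$ be the event that the oracle succeeds in round $t$. Rewards are nonnegative and $\Pr[\mathcal O_t]\ge\beta$, so Lemma~\ref{lem:conf} gives
\begin{equation}\label{eq:filter}
R(T)\le\sum_{t=1}^T\E\big[\one\{\mathcal O_t\}\Delta_{S_t}\big]
\le\sum_{t=1}^T\E\big[\one\{\mathcal O_t\cap\mathcal N_t\}\Delta_{S_t}\big]+\frac{\pi^2}{3}n\Delta_{\max}.
\end{equation}
Put $w(m)=\min\{1,2\rho_T(m)\}$ and $g_i(m)=w(m)\one\{w(m)>\Delta_i/(2k)\}$.

\paragraph{One round} Suppose that $\mathcal O_t\cap\mathcal N_t$ holds and $\Delta_{S_t}>0$. Then $\bar G_t\ge G$, so $r_{S_t}(\bar G_t)\ge\alpha\OPT(\bar G_t)\ge\alpha\OPT(G)$. By Lemmas~\ref{lem:smooth} and~\ref{lem:conf},
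\[
\Delta_{S_t}\le r_{S_t}(\bar G_t)-r_{S_t}(G)\le\sum_{i\in S_t}\int_0^1q_i^{S_t}(x)\,w(N_{i,t}(x))\,dx .
\]
For $i\in S_t$ we have $\Delta_i\le\Delta_{S_t}$, and hence $w\le g_i+\Delta_{S_t}/(2k)$. The $k$ added terms contribute at most $\Delta_{S_t}/2$. Moving them to the left gives
\begin{equation}\label{eq:round}
\one\{\mathcal O_t\cap\mathcal N_t\}\Delta_{S_t}\le2\sum_{i\in S_t}\int_0^1q_i^{S_t}(x)\,g_i(N_{i,t}(x))\,dx .
\end{equation}
In all other cases the left side is zero, so \eqref{eq:round} always holds.

\paragraph{All rounds} Fix $i$ and $x$. Given the past and an action $S_t\ni i$, the counter $N_{i,t}(x)$ increases by one with probability $q_i^{S_t}(x)$. Otherwise it stays unchanged. It leaves each integer at most once, so
\[
\E\sum_{t\le T:\,i\in S_t}q_i^{S_t}(x)\,g_i(N_{i,t}(x))
=\E\sum_{t\le T}\big(N_{i,t+1}(x)-N_{i,t}(x)\big)g_i(N_{i,t}(x))
\le\sum_{m\ge0}g_i(m).
\]
For $m\ge1$, we have $g_i(m)\le\sqrt{6\log T/m}$, and $g_i(m)=0$ unless $m<M_i:=24k^2\log T/\Delta_i^2$. Therefore
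\[
\sum_{m\ge0}g_i(m)\le1+2\sqrt{6M_i\log T}=1+\frac{24k\log T}{\Delta_i}.
\]
Integrate over $x\in(0,1]$ and sum over $i$. With \eqref{eq:filter} and \eqref{eq:round}, this proves the first bound.

For the second bound, fix $\eta>0$. Rounds with $\Delta_{S_t}<\eta$ cost at most $\eta T$ in total. In the other rounds the argument applies with $\eta$ in place of every $\Delta_i$. Take $\eta=\sqrt{48nk\log T/T}$ and use $2\sqrt{48}<14$. The case $T=1$ is trivial. \qed

\subsection{Proof of Lemma~\ref{lem:greedy}}

For disjoint sets $A$ and $B$, let $h(A,B)$ be the expected maximum of independent outcomes with tails $\bar G_i$ for $i\in A$ and $G_j$ for $j\in B$. Start with $A=\emptyset$ and $B$ an optimal action, so that $h(A,B)=\OPT(G)$. Whenever the greedy rule adds an arm $a$ to $A$, we remove an arm from $B$ so that the sets stay disjoint and $h$ does not decrease.

If $a\in B$, remove $a$ and use $\bar G_a\ge G_a$. Otherwise remove an arm $b\in B$ of least value, and condition on the outcomes in $B\setminus\{b\}$. If one of them is positive, it is at least $v_b$. Then $b$ does not affect the maximum, and the exchange cannot lower it. If all are zero, the conditional expectation before the exchange is
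\[
h(A,\{b\})\le r_{A\cup\{b\}}(\bar G)\le r_{A\cup\{a\}}(\bar G),
\]
and the last quantity is the conditional expectation after it.

After $k$ steps, $A=S$ and $B=\emptyset$, which proves the inequality. In Appendix~\ref{pf:main}, the oracle serves only to ensure $r_{S_t}(\bar G_t)\ge\alpha\OPT(G)$ on $\mathcal O_t\cap\mathcal N_t$. With the greedy rule we may thus take $\mathcal O_t$ to be the sure event. \qed

\subsection{Proof of Proposition~\ref{prop:det}}

Assume $T\ge2$, since $R(1)\le1$. Add to $\mathcal N_t$ the requirement that every unseen arm has $p_iT_{i,t}\le2\log t$. An arm can violate it only by losing its first $m=\lfloor2\log t/p_i\rfloor+1$ trials, which has probability at most $e^{-p_im}\le t^{-2}$. So now $\Pr[\neg\mathcal N_t]\le3n/t^2$.

Put $L=2\log T$ and $u(m)=\min\{1,L/m\}$, with $u(0)=1$. On $\mathcal N_t$, the argument of Appendix~\ref{pf:conf} gives $0\le\bar G_{i,t}(x)-G_i(x)\le u(N_{i,t}(x))$ for unseen arms. The bound for seen arms is unchanged.

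A seen arm $i$ that cannot win in $S_t$ contributes nothing to the sum in Lemma~\ref{lem:smooth}. Indeed, $q_i^{S_t}(x)=0$ for $x\le v_i$, and both its tails vanish for $x>v_i$. If $\Delta_{S_t}>0$, every other seen arm of $S_t$ has $\Delta^i_{\min}\le\Delta_{S_t}$. Hence \eqref{eq:round} holds with
\[
g_i(m)=w(m)\one\Big\{w(m)>\frac{\Delta^i_{\min}}{2k}\Big\}+u(m)\one\Big\{u(m)>\frac{\Delta_i}{2k}\Big\}.
\]
Summed over $m\ge0$, the first term is at most $1+24k\log T/\Delta^i_{\min}$, as before. Since $u(m)\le2L/(L+m)$, the second is at most
\[
1+\int_0^{2kL/\Delta_i}\frac{2L}{L+y}\,dy=1+2L\log\Big(\frac{2k}{\Delta_i}+1\Big).
\]
Conclude as in Appendix~\ref{pf:main}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The action $\{1,2\}$ has gap at least $\varepsilon^2/8$, because
\[
r_{\{1,2\}}(G)\le1-\varepsilon^2,\qquad r_{\{1,3\}}(G)\ge v_3(1-\varepsilon^2/2)\ge1-7\varepsilon^2/8 .
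\]
Consider the \emph{silent run}, in which all outcomes of arm~3 are replaced by zero and all other randomness is unchanged. In this run $C_{3,t}$ counts the plays of arm~3 before round $t$, and $\bar p_{3,t}=\min\{1,\rho_t(C_{3,t})\}$. Write $z_{i,t}=1-\bar p_{i,t}$. Below, ``eventually'' means almost surely for all sufficiently large times.

\paragraph{Estimates in the silent run} Let $j\in\{1,2\}$. The counter $C_{j,t}$ is reset at most once, so it is bounded or tends to infinity. If it is bounded, then eventually $z_{j,t}=0$. Otherwise $j$ is played infinitely often, and so almost surely wins at some time. After that, a play of $j$ gives a sample exactly when no played arm of higher value has a positive outcome. These samples are independent Bernoulli($1-\varepsilon$) variables, so $\hat\mu_{j,t}\to1-\varepsilon$.

Note that $\rho_t(m)<\varepsilon/4$ for $m>24\varepsilon^{-2}\log t$. In both cases, therefore, eventually
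\begin{equation}\label{eq:est}
z_{j,t}\le3\varepsilon/2,\qquad\text{and}\qquad z_{j,t}\ge\varepsilon/2\ \text{ unless }\ C_{j,t}\le24\varepsilon^{-2}\log t .
\end{equation}

\paragraph{Plays of arm 3 in the silent run} The optimistic reward of $\{j,3\}$ is at most $1-z_{j,t}z_{3,t}$. That of $\{1,2\}$ is at least $v_2(1-z_{1,t}z_{2,t})$. As the oracle is exact, $S_t=\{j,3\}$ implies
\[
z_{j,t}z_{3,t}\le z_{1,t}z_{2,t}+\varepsilon^2/4 .
\]
Suppose that \eqref{eq:est} holds for both arms and $z_{j,t}\ge\varepsilon/2$. Dividing by $z_{j,t}$ gives $z_{3,t}\le2\varepsilon\le0.1$, so $\rho_t(C_{3,t})\ge0.9$. Thus, eventually,
\begin{equation}\label{eq:alt}
S_t=\{j,3\}\quad\Longrightarrow\quad C_{3,t}\le1.9\log t\quad\text{or}\quad C_{j,t}\le24\varepsilon^{-2}\log t .
\end{equation}
Apart from the single reset, each play of $\{j,3\}$ increases both counters in \eqref{eq:alt}. Almost surely, then, arm~3 is played $O(\log t)$ times in the first $t$ rounds, and $\{1,2\}$ is played in all the others.

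Both $C_{1,t}$ and $C_{2,t}$ increase, apart from their resets, whenever $\{1,2\}$ is played and arm~1 has outcome zero. By the strong law they grow linearly. So the second alternative in \eqref{eq:alt} eventually fails, and eventually $C_{3,T+1}\le2\log T$.

\paragraph{Comparison with the true run} Call a round of the silent run \emph{open} if arm~3 is played and its partner has outcome zero. Successive plays of arm~3 are open independently with probability $\varepsilon$. By the strong law, the number $K_T$ of open rounds up to $T$ is eventually at most $3\varepsilon\log T$. (This is trivial if arm~3 is played finitely often.) So for large $T$, with probability at least $1/2$, the silent run has $K_T\le3\varepsilon\log T$ and plays $\{1,2\}$ at least $T/2$ times.

The true outcomes of arm~3 are independent of the silent run. Given that run, they are zero in all $K_T$ open rounds with probability $(\varepsilon/2)^{K_T}$. On this event the two runs coincide through round $T$, by induction on $t$, because in its other plays arm~3 loses to a partner of higher value. All gaps are nonnegative, so
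\[
R(T)\ge\frac12\Big(\frac{\varepsilon}{2}\Big)^{3\varepsilon\log T}\cdot\frac T2\cdot\frac{\varepsilon^2}{8}
=\frac{\varepsilon^2}{32}\,T^{\,1-3\varepsilon\log(2/\varepsilon)},
\]
as claimed. \qed

\end{document}
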